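# Combinatorial Semi-Bandits with Near-Optimal Oracle Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sequential rounds of linear optimization are needed to learn a stochastic combinatorial semi-bandit with $d$ base arms and actions of size at most $m$. Kim, Vojnović and Oh obtained regret $\tilde O(\sqrt{mdT})$ with $O(d\log\log T)$ rounds of oracle queries. We reduce the number of rounds to $O(d^{1/3}\log d\,\log\log T)$, with the same order of total queries and regret $O(\sqrt{mdT\log d})$. We also prove that the exponent $1/3$ cannot be improved by any algorithm making polynomially many queries. More precisely, the optimal number of rounds is $\tilde\Theta(\sqrt d/m^{1/4})$ for all $d^{2/3}\le m\le d/2$. With only polylogarithmically many rounds, the regret must be $\tilde\Omega(m\sqrt{dT})$.

## 1 Introduction

In a combinatorial semi-bandit, an agent repeatedly chooses a feasible set of base arms, such as a route or a slate of items, and observes the reward of each chosen arm. The feasible sets are usually too numerous to list, so algorithms reach them through an optimization oracle. The standard algorithm, CUCB, calls the oracle at every time step (Chen et al., 2013; Kveton et al., 2015).

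Kim et al. (2025) showed that far fewer calls suffice. They measure both *query complexity*, the total number of calls, and *adaptivity complexity*, the number of sequential rounds of parallel calls. Their main theorem gives near-optimal regret with adaptivity linear in $d$. Their second algorithm has adaptivity independent of $d$, but loses a factor $\sqrt m$ in regret. This leaves open how much adaptivity near-optimal regret requires, and whether that loss is necessary.

Our contributions follow, and Table 1 compares them with earlier bounds. Throughout, $\ell_T=\log\log(16+mT/d)$.

- **Near-optimal regret with sublinear adaptivity.** Our algorithm `PROQ-CMAB` has regret $O(\sqrt{mdT\log d})$ and makes $O(d\ell_T)$ queries. Its expected adaptivity is $\tilde O(\min\{m,\ d^{1/3},\ \sqrt d/m^{1/4}\})$.
- **A lower bound on adaptivity.** Near-optimal regret requires $\tilde\Omega(\min\{\sqrt m,\ \sqrt d/m^{1/4}\})$ rounds. This matches the upper bound for $d^{2/3}\le m\le d/2$, and hence in the worst case over $m$.
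- **A tight trade-off.** With $R\ge d/m$ rounds, the minimax regret is $\tilde\Theta((\sqrt m+d/R^2)\sqrt{dT})$. Corollary 1 gives the precise conditions.

**Table 1.** Gap-free guarantees for linear rewards. Our adaptivity bounds hold in expectation.

| Algorithm | Regret | Adaptivity complexity | Query complexity |
|---|---|---|---|
| `CUCB` (Kveton et al.) | $\tilde O(\sqrt{mdT})$ | $\Theta(T)$ | $\Theta(T)$ |
| `AROQ-CMAB` (Kim et al.) | $O(\ell_T\sqrt{mdT\log T})$ | $O(d\,\ell_T)$ | $O(d\,\ell_T)$ |
| `SROQ-CMAB` (Kim et al.) | $\tilde O(m\sqrt{dT})$ | $\Theta(\log\log T)$ | $O(d\log\log T)$ |
| `PROQ-CMAB` (**Theorem 1**) | $O(\sqrt{mdT\log d})$ | $O\big(\min\{m\log d,\ d^{1/3},\ \frac{\sqrt d}{m^{1/4}}\}\log(2m)\,\ell_T\big)$ | $O(d\,\ell_T)$ |
| Lower bound (**Corollary 1**) | $\tilde O(\sqrt{mdT})$ | $\tilde\Omega\big(\min\{\sqrt m,\ \frac{\sqrt d}{m^{1/4}}\}\big)$ | $\mathrm{poly}(d,T)$ |

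**Related Work.** The closest work is Kim et al. (2025), from which we take the problem and the use of one representative action per base arm. Without limits on oracle use, the minimax regret is $\Theta(\sqrt{mdT})$ (Audibert et al., 2014; Kveton et al., 2015). Nguyen and Dam (2026) bound the total number of independence queries needed for matroid action sets. Qin and Zhang (2026) compute exploration distributions for contextual semi-bandits by sequential Frank–Wolfe steps. Neither gives an adaptivity bound sublinear in $d$ for general action sets.

Our epoch schedule is a variant of those used in batched bandits (Perchet et al., 2016; Gao et al., 2019). The regret analysis compares true and estimated gaps by induction, following Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

The exponent $1/3$ is familiar from parallel convex optimization. We borrow random smoothing from that literature (Duchi et al., 2012), along with the idea that samples drawn around one point also describe nearby points (Bubeck et al., 2019; Carmon et al., 2023). Chakrabarty et al. (2023) use these ideas to minimize $\ell_\infty$-Lipschitz functions to constant accuracy in $\tilde O(d^{1/3})$ rounds. We need a low-regret distribution over actions, and give a direct covering procedure that builds one.

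Our lower bound hides random layers that can be revealed only one per round, as in Karp et al. (1988), Nemirovski (1994) and Chakrabarty et al. (2021). The additional difficulty here is that reward feedback also carries information about the hidden action.

## 2 Problem Formulation

There are $d\ge2$ base arms and an action set $\mathcal A\subseteq\{0,1\}^d$. We identify actions with subsets of $[d]$ and put $m=\max_{a\in\mathcal A}|a|\ge1$. Reward vectors $y_1,\dots,y_T\in[0,1]^d$ are i.i.d. with unknown mean $\mu$, and their coordinates may be dependent. At time $t$ the agent plays $a_t\in\mathcal A$, earns $\langle a_t,y_t\rangle$, and observes $y_{t,i}$ for $i\in a_t$. It knows $d$, $m$ and $T$.

**Regret.** Let $a^*$ maximize $\langle a,\mu\rangle$ over $\mathcal A$, and let $\Delta(a)=\langle a^*-a,\mu\rangle$. The regret is $\mathcal R(T)=\mathbb E\sum_{t\le T}\Delta(a_t)$.

**Combinatorial Optimization.** The agent accesses $\mathcal A$ only through a linear oracle
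$$\mathbb O(w)\in\arg\max_{a\in\mathcal A}\langle a,w\rangle,\qquad w\in\mathbb R^d,$$
with an arbitrary fixed tie-breaking rule. It plays only actions that the oracle has returned, since any other action could be absent from $\mathcal A$. An *instance* consists of $\mathcal A$, the oracle and the reward distribution.

Kim et al. formally allow nonlinear objectives. Their algorithms `AROQ-CMAB` and `SROQ-CMAB` need only this linear oracle, because a large positive or negative weight forces an arm in or out.

**Oracle Efficiency.** A *round* is a batch of queries, all chosen before any of them is answered. Rounds may take place at any time. Adaptivity complexity counts rounds, and query complexity counts individual queries.

**Additional Notation.** We write $\odot$ for the coordinatewise product and $\mathbf 1_U$ for the indicator vector of $U$. Logarithms are natural unless marked. A tilde hides factors polylogarithmic in $d$ and $T$.

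## 3 A Low-Adaptivity Algorithm and Regret Analysis

The algorithm runs in $O(\ell_T)$ epochs and samples its actions from one distribution per epoch. We first describe the covering routine from which that distribution is built.

### 3.1 Parallel Covering by Perturbed Queries

Fix an estimate $\hat\mu\in[0,1]^d$. Put $\hat a=\mathbb O(\hat\mu)$ and $\hat\Delta(a)=\langle\hat a-a,\hat\mu\rangle$. A *price* is a function $b(a)=b_0+\gamma\hat\Delta(a)$ with $b_0\ge1$ and $\gamma\ge0$. The single query $\mathbb O_b(w):=\mathbb O(w+\gamma\hat\mu)$ maximizes $\langle a,w\rangle-b(a)$.

The routine keeps a list $\mathcal L$ of actions and a set $U$ of uncovered arms. To **offer** an action $a$ means the following: if $|a\cap U|>b(a)$, *accept* it by appending it to $\mathcal L$ and deleting its arms from $U$.

Offering oracle answers one at a time can take a number of rounds linear in the number of arms. We instead offer many answers to randomly perturbed queries, and let the weights of covered arms decay slowly.

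Given a size bound $n\le d$, set
$$\alpha=\log_2(10d),\quad \theta=\max\Big\{\frac1{2n^{1/3}},\frac1{\alpha m}\Big\},\quad N=\Big\lceil\frac{4\log(2m)}\theta\Big\rceil,\quad q=\Big\lceil600\Big(\frac n{Nb_0}+\log(2Nd^3)\Big)\Big\rceil .$$
A perturbation $\xi\in\mathbb R^d$ has i.i.d. coordinates, whose law depends on $\theta$:

- **Mode I**, if $\theta=1/(2n^{1/3})$: the density is $3(1-u)^2$ on $[0,1]$.
- **Mode II**, otherwise: $\mathbb P(\xi_i>u)=(2u)^{-\alpha}$ for $u\ge1/2$.

**Algorithm 1: `Cover`$(B,n,b)$**, for $B\subseteq[d]$ with $|B|\le n$.

1. Set $\mathcal L=\emptyset$, $U=B$ and $v_0=\mathbf 1_B$.
2. For stages $s=1,\dots,2N$:
   - Set $z_s=v_{s-1}/(1+\theta)$. In Mode I, reset $z_{s,i}=1$ for $i\in U$.
   - Query $\mathbb O_b(z_s\odot\xi)$ for $q$ independent draws of $\xi$. *(One round.)*
   - Offer the $q$ answers in order.
   - Set $v_{s,i}=1$ for $i\in U$, and $v_{s,i}=v_{s-1,i}/(1+\theta)$ otherwise.
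3. Query $a=\mathbb O_b(\mathbf 1_U/48)$. If $|a\cap U|\le48b(a)$, return $(\mathcal L,U)$. Otherwise offer $a$ and repeat this step.

The intuition for Mode I is as follows. At most $n\theta^2$ stages cover more than $\theta^{-2}$ arms. In the other stages the query distribution changes little, which typically forces the maximum perturbed value to shrink by a factor $1+\theta$. Balancing $n\theta^2$ against $1/\theta$ gives about $n^{1/3}$ stages.

**Lemma 1.** *The output of Algorithm 1 always has the following properties, even if step 2 is skipped:*

1. *every arm of $B\setminus U$ belongs to an action in $\mathcal L$;*
2. *$\sum_{a\in\mathcal L}b(a)\le|B|$;*
3. *$|a\cap U|\le48b(a)$ for all $a\in\mathcal A$.*

*Step 3 makes at most $1+n/b_0$ queries. If step 2 is run, then step 3 makes just one query with probability at least $1-d^{-3}$.*

*Proof.* See Appendix A.1.

### 3.2 Exploration Distributions

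The construction has a parameter $M\in[m,d^2]$. Theorem 1 uses $M=m$. Put
$$\rho=\min\{d^{1/3},\ \sqrt d/M^{1/4}\}\ge1 .$$
We call the powers of two in $[1,m]$ *levels*.

**Algorithm 2: `Design`$(\hat\mu,\varepsilon)$.**

1. In one round, query $\hat a=\mathbb O(\hat\mu)$ and $a^{(i)}=\mathbb O(\hat\mu+(m+1)\mathbf 1_{\{i\}})$ for all $i\in[d]$. Define $c(a)=1+\hat\Delta(a)/\varepsilon$.
2. For all levels $k$ in parallel:
   - Set $n_k=\lceil\rho^3\rceil$ if $k\le d/\rho$, and $n_k=d$ otherwise.
   - Partition $[d]$ into $P_k=\lceil d/n_k\rceil$ blocks of size at most $n_k$.
   - On all blocks $B$ in parallel, run `Cover`$(B,n_k,b_k)$ with $b_k(a)=(kc(a)+2\sqrt M)/P_k$. Skip its step 2 if $k>d/\rho$.
   - Let $\mathcal L_k$ be the concatenation of the lists, and $U_k$ the union of the uncovered sets.
3. Put $\beta_k=\sqrt{kP_k/M}$. Give mass $1$ to $\hat a$, mass $1/(d\,c(a^{(i)}))$ to each $a^{(i)}$, and mass $\lambda_k=\beta_kk/(dP_k)$ to each entry of $\mathcal L_k$. Masses on the same action add. Return the normalized distribution $\pi$.

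**Lemma 2.** *Let $x_i=\mathbb P_{a\sim\pi}(i\in a)$ and $C_0=11000$. The output of Algorithm 2 always satisfies, for all $a\in\mathcal A$,*
$$\mathbb E_{a'\sim\pi}c(a')\le12,\qquad \max_{i\in a}x_i^{-1}\le12d\,c(a),\qquad \sum_{i\in a}x_i^{-1/2}\le C_0\sqrt{Md}\;c(a).\tag{1}$$
*The algorithm makes $O(d+d\log^3(d)/\rho)$ queries in $O(\min\{\rho,m\log d\}\log(2m))$ expected rounds.*

*Proof.* See Appendix A.2.

The first inequality makes $\pi$ cheap to play. The other two ensure that every action with a small estimated gap is estimated accurately.

### 3.3 Perturbed Rare Oracle Queries

If $T\le d/m$, repeating any one action has regret at most $mT\le\sqrt{mdT}$. We therefore assume $T>d/m$ and define, for $\tau\ge0$,
$$u_\tau=\Big(\frac d{mT}\Big)^{(2/3)^\tau},\qquad T_\tau=\lceil u_\tau T\rceil,\qquad \varepsilon_\tau=16C_0\sqrt{\frac{Md\log(2d)}{u_\tau T}} .$$

**Algorithm 3: `PROQ-CMAB`.** Set $\hat\mu_0=0$. For epochs $\tau=1,2,\dots$, stopping at time $T$:

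1. Compute $\pi_\tau=$ `Design`$(\hat\mu_{\tau-1},\varepsilon_{\tau-1})$.
2. Play $T_\tau$ independent draws from $\pi_\tau$.
3. Let $\hat\mu_{\tau,i}$ be the average reward of arm $i$ in this epoch, or $0$ if the arm was not observed.

**Theorem 1.** *With $M=m$, Algorithm 3 has query complexity $O(d\,\ell_T)$, expected adaptivity complexity*
$$O\Big(\min\Big\{m\log d,\ d^{1/3},\ \frac{\sqrt d}{m^{1/4}}\Big\}\log(2m)\,\ell_T\Big),$$
*and regret*
$$\mathcal R(T)=O\big(\sqrt{mdT\log d}\big).$$

*Proof.* See Appendix A.3.

**Comparison to Previous Work.** Theorem 1 of Kim et al. (2025) has adaptivity and query complexity $O(d\,\ell_T)$, and regret $O(\ell_T\sqrt{mdT\log T})$. Our adaptivity bound is smaller by a factor $\Omega(d^{2/3}/\log d)$ for every $m$, and our query bound is the same. For $T\ge d$, our regret bound is smaller by a factor $\Omega(\ell_T)$.

**Remark 1.** The query bound holds on every execution, so the number of rounds never exceeds $O(d\,\ell_T)$. All queries have nonnegative weights, and feedback is used only at $O(\ell_T)$ predetermined times.

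## 4 Extension to Smaller Adaptivity Budgets

A larger $M$ gives smaller blocks in Algorithm 2. This saves rounds at a cost in regret.

**Theorem 2.** *For every $M\in[m,d^2]$, Algorithm 3 has query complexity $O(d\,\ell_T\log^3d)$, expected adaptivity complexity $O(\sqrt d\,M^{-1/4}\log(2m)\,\ell_T)$, and regret*
$$\mathcal R(T)=O\big(\sqrt{MdT\log d}\big).$$

*Proof.* See Appendix A.3.

## 5 Lower Bound for Limited Adaptivity

Our hard action set is a union of random matroid layers, together with one better action. Each layer masks the later ones from the oracle until it has itself been revealed. To bypass the layers, the agent needs a query correlated with the means of a constant fraction of all arms. The accessible actions provide too little feedback to find one.

**Theorem 3.** *Let $m\le d/2$, $T\ge d$ and $R,Q\ge1$. Suppose that a randomized algorithm uses at most $R$ rounds and $Q$ queries in expectation on every instance. Then on some instance,*
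$$\mathcal R(T)=\Omega\left(\Big(\sqrt m+\frac{\min\{m,d/R\}}{R\sqrt{\log(dQ)}}\Big)\sqrt{dT}\right).$$

*Proof.* See Appendix A.4.

**Corollary 1.** *Let $m\le d/2$ and $T\ge d$. Consider algorithms with $\mathrm{poly}(d,T)$ queries, and count rounds in expectation.*

1. *Regret $\tilde O(\sqrt{mdT})$ requires $\tilde\Omega(\min\{\sqrt m,\sqrt d/m^{1/4}\})$ rounds. The optimal number of rounds is therefore $\tilde\Theta(\sqrt d/m^{1/4})$ for $m\ge d^{2/3}$, and its maximum over $m$ is $\tilde\Theta(d^{1/3})$.*
2. *There is an absolute constant $C$ such that, for $R\ge\max\{d/m,\ C\ell_T\log(2m)\}$, the minimax regret with $R$ rounds is $\tilde\Theta((\sqrt m+d/R^2)\sqrt{dT})$.*
3. *With polylogarithmically many rounds, the worst-case regret is $\tilde\Omega(m\sqrt{dT})$.*

*Proof.* See Appendix A.5.

**Comparison to Previous Work.** The regret bound of `SROQ-CMAB` exceeds the minimax rate by a factor $\sqrt m$. Part 3 shows that, up to logarithms, every linear-oracle algorithm with comparable adaptivity and polynomially many queries pays this factor.

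## 6 Conclusion

We showed that $\tilde\Theta(d^{1/3})$ rounds of linear optimization are necessary and sufficient for near-minimax semi-bandit regret, in the worst case over the action size. For $m<d^{2/3}$ a gap remains between $\tilde\Omega(\sqrt m)$ and $\tilde O(\min\{m,d^{1/3}\})$. We have not removed the factor $\sqrt{\log d}$ from the regret or optimized the constants. Covariance-dependent bounds and nonlinear rewards are also left open.

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits. *ICML*.
- J.-Y. Audibert, S. Bubeck, G. Lugosi (2014). Regret in online combinatorial optimization. *Math. Oper. Res.*
- S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford (2019). Complexity of highly parallel non-smooth convex optimization. *NeurIPS*.
- Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, K. Tian (2023). ReSQueing parallel and private stochastic convex optimization. *FOCS*.
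- D. Chakrabarty, Y. Chen, S. Khanna (2021). A polynomial lower bound on the number of rounds for parallel submodular function minimization. *FOCS*.
- D. Chakrabarty, A. Graur, H. Jiang, A. Sidford (2023). Parallel submodular function minimization. arXiv:2309.04643.
- W. Chen, Y. Wang, Y. Yuan (2013). Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- J. Duchi, P. Bartlett, M. Wainwright (2012). Randomized smoothing for stochastic optimization. *SIAM J. Optim.*
- Z. Gao, Y. Han, Z. Ren, Z. Zhou (2019). Batched multi-armed bandits problem. *NeurIPS*.
- R. Karp, E. Upfal, A. Wigderson (1988). The complexity of parallel search. *J. Comput. Syst. Sci.*
- J. Kim, M. Vojnović, M. Oh (2025). Oracle-efficient combinatorial semi-bandits. *NeurIPS*. arXiv:2510.21431.
- B. Kveton, Z. Wen, A. Ashkan, C. Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
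- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.
- N. Nguyen, T. Dam (2026). Finite structural queries for asymptotically optimal matroid semi-bandits. arXiv:2612.34328.
- V. Perchet, P. Rigollet, S. Chassang, E. Snowberg (2016). Batched bandit problems. *Ann. Statist.*
- H. Qin, C. Zhang (2026). Optimal and efficient contextual combinatorial semi-bandits with general function approximation. arXiv:2607.13686.
- D. Simchi-Levi, Y. Xu (2022). Bypassing the monster: A faster and simpler optimal algorithm for contextual bandits under realizability. *Math. Oper. Res.*

## A Appendix

### A.1 Proof of Lemma 1

Property 1 holds by construction. Each accepted action $a$ deletes more than $b(a)\ge b_0$ arms, which gives property 2 and the query bound for step 3. The query in step 3 maximizes $|a\cap U|/48-b(a)$, so the stopping rule certifies property 3.

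It remains to show that property 3 already holds after step 2, with probability at least $1-d^{-3}$.

Let $U^s$ be the uncovered set after stage $s$. Call a stage *light* if it deletes at most $n/N$ arms. Since $|B|\le n$, at least $N$ of the $2N$ stages are light. For a weight vector $w$ and a set $U$, define
$$\psi(w,U)=\mathbb P_\xi\big(|a\cap U|>b(a)\big),\qquad\text{where } a=\mathbb O_b(w\odot\xi).$$
This probability can only decrease when $U$ shrinks.

**Step 1: after a light stage, another sample would rarely be accepted.** Call stage $s$ *unlucky* if it is light and $\psi(z_s,U^s)>1/300$.

Condition on the history before the stage. Let $I_j$ indicate that its $j$-th answer is accepted, and let $\psi_j$ be the probability of this given the earlier answers. Then $\mathbb E[2^{-I_j}\mid\text{past}]=1-\psi_j/2\le e^{-\psi_j/2}$, so
$$\mathbb E\Big[2^{-\sum_jI_j}\,e^{\sum_j\psi_j/2}\Big]\le1 .$$
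In an unlucky stage, $\sum_jI_j\le n/(Nb_0)$ and every $\psi_j$ exceeds $1/300$. By Markov's inequality, the stage is unlucky with probability at most
$$2^{n/(Nb_0)}e^{-q/600}\le\frac1{2Nd^3}.$$
Hence, with probability at least $1-d^{-3}$, no stage is unlucky. Fix such an execution. From now on, the only randomness is one fresh perturbation $\xi$.

**Step 2: every light stage satisfies $\psi(v_s,U^s)\le1/10$.**

*Mode I.* The vectors $z_s$ and $v_s$ differ only on the at most $n/N$ arms deleted in stage $s$. There they equal $1$ and $1/(1+\theta)$, respectively. For one such arm, the likelihood ratio of $\xi_i/(1+\theta)$ with respect to $\xi_i$ has second moment
$$\int_0^{1/(1+\theta)}\frac{3(1+\theta)^2(1-(1+\theta)u)^4}{(1-u)^2}\,du=3(1+\theta)^3\int_0^1\frac{t^4}{(t+\theta)^2}\,dt .$$
Since $(1+x)^{-2}\le1-2x+3x^2$ for $x\ge0$, this is at most
$$(1+\theta)^3(1-3\theta+9\theta^2)\le e^{9\theta^2}.$$
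Moreover $N\ge2/\theta$, so $9\theta^2n/N\le9\theta^3n/2<1$. The likelihood ratio of $v_s\odot\xi$ with respect to $z_s\odot\xi$ therefore has second moment at most $e$. By Cauchy–Schwarz,
$$\psi(v_s,U^s)\le\sqrt{e\,\psi(z_s,U^s)}\le\sqrt{e/300}<1/10 .$$

*Mode II.* Call $a\cap B$ the *trace* of $a$. For a trace $S$, let $b(S)$ be the least price of an action with that trace. On weights $w\odot\xi$ supported on $B$, the oracle returns an action of price $b(S)$ whose trace $S$ maximizes $\sum_{i\in S}w_i\xi_i-b(S)$. Thus acceptance depends only on $S$.

For $w\in\{v_s,z_s\}$, the maximizing trace is almost surely unique. Let $W_S(w)$ be the set of $\xi\in[1/2,\infty)^d$ for which $S$ is the unique maximizer.

Let $\phi$ multiply the coordinates in $S\cap U^s$ by $1+\theta$. We have $v_s=(1+\theta)z_s$ on $U^s$ and $v_s=z_s$ elsewhere. Hence $z_s\odot\phi(\xi)$ equals $v_s\odot\xi$ on $S$ and is no larger outside $S$. It follows that $\phi(W_S(v_s))\subseteq W_S(z_s)$.

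For the Mode II density, a change of variables gives $\mathbb P(\phi(W))=(1+\theta)^{-\alpha|S\cap U^s|}\,\mathbb P(W)$ whenever $W\subseteq[1/2,\infty)^d$. Therefore
$$\mathbb P(W_S(v_s))\le(1+\theta)^{\alpha m}\,\mathbb P(W_S(z_s))\le e\,\mathbb P(W_S(z_s)).$$
Summing over the traces with $|S\cap U^s|>b(S)$ gives $\psi(v_s,U^s)\le e/300<1/10$.

**Step 3: the maximum perturbed value shrinks.** Using the same $\xi$ for all stages, define
$$H_s=\max_{a\in\mathcal A}\big(\langle a,v_s\odot\xi\rangle-b(a)\big),\qquad a^s=\mathbb O_b(v_s\odot\xi).$$
The sequence $H_s$ is nonincreasing, because $v_s$ is.

The event $\max_i\xi_i\le1$ has probability $1$ in Mode I, and at least $1-d2^{-\alpha}=0.9$ in Mode II. On this event $H_0\le m$. If in addition $|a^s\cap U^s|\le b(a^s)$, then evaluating the objective of stage $s-1$ at $a^s$ gives
$$H_{s-1}\ge H_s+\theta\sum_{i\in a^s\setminus U^s}v_{s,i}\xi_i=H_s+\theta\Big(H_s+b(a^s)-\sum_{i\in a^s\cap U^s}\xi_i\Big)\ge(1+\theta)H_s .$$

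By Step 2, the condition $|a^s\cap U^s|\le b(a^s)$ fails in at most $N/10$ of the first $N$ light stages in expectation. By Markov's inequality, it holds in at least $N/2$ of them with probability at least $0.8$. Since $(1+\theta)^{N/2}\ge e^{\theta N/4}\ge2m$, we obtain
$$\mathbb P_\xi(H_{2N}\le1)\ge0.7 .$$

**Step 4: conclusion.** Fix $a\in\mathcal A$ and write $U=U^{2N}$. In both modes, $\mathbb P(\xi_i<1/12)\le1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the arms in $a\cap U$ have $\xi_i\ge1/12$. Some $\xi$ satisfies both this and $H_{2N}\le1$. For that $\xi$,
$$\frac{|a\cap U|}{24}\le\sum_{i\in a\cap U}\xi_i\le b(a)+H_{2N}\le2b(a).$$
This is property 3. ∎

### A.2 Proof of Lemma 2

**Parameters.** If $P_k>1$, then $k\le d/\rho$ and $\rho=\sqrt d/M^{1/4}$. In that case
$$P_k\le\frac{2d}{\rho^3}=\frac{2\sqrt M}\rho,\qquad k\le\rho\sqrt M .$$
So at every level,
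$$kP_k\le2M,\qquad \frac{P_k}{\sqrt M}\le\max\Big\{\frac1{\sqrt m},\frac2\rho\Big\}\le2.\tag{2}$$
In particular $b_k$ is a valid price, since its constant term is $(k+2\sqrt M)/P_k\ge1$.

The numbers $\beta_k$ form at most two geometric progressions, each with ratio $\sqrt2$ and terms at most $\sqrt2$. Hence
$$\sum_k\beta_k<10,\qquad\sum_k\sqrt{\beta_k}<15 .$$
Summing Lemma 1 over the blocks of level $k$ gives
$$\sum_{a\in\mathcal L_k}c(a)\le\frac{dP_k}k,\qquad |a\cap U_k|\le48\big(kc(a)+2\sqrt M\big)\quad\text{for all }a\in\mathcal A.\tag{3}$$

**The first two inequalities.** Before normalization, the total of mass times $c$ is at most $1+1+\sum_k\beta_k\le12$, by (3). Since $c\ge1$, the total mass lies in $[1,12]$. This proves the first inequality of (1).

If $i\in a$, then $a^{(i)}$ maximizes $\langle\cdot,\hat\mu\rangle$ among the actions containing $i$. Thus $c(a^{(i)})\le c(a)$ and $x_i\ge1/(12d\,c(a))$, which is the second inequality.

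**The third inequality.** Fix $a$ and write $c=c(a)$. Let $k(i)$ be the largest level $k$ with $i\notin U_k$, or $0$ if there is none. If $k(i)>0$, then $i$ belongs to an entry of $\mathcal L_{k(i)}$, so $x_i\ge\lambda_{k(i)}/12$.

For every level $k$,
$$|\{i\in a:k(i)\le k\}|\le96(kc+\sqrt M).\tag{4}$$
Indeed, if $2k\le m$, these arms lie in $U_{2k}$ and (3) applies. Otherwise $|a|<2k$.

For a level $k\ge\sqrt M/c$, (4) shows that at most $192kc$ arms of $a$ have $k(i)=k$. Also $k/\sqrt{\lambda_k}=\sqrt{Md\beta_k}$. Over all such levels, these arms contribute at most
$$192\sqrt{12}\;c\sum_k\sqrt{Md\beta_k}\le2880\sqrt{12Md}\;c$$
to the sum in (1).

By (4), at most $192\sqrt M$ arms of $a$ have $0<k(i)<\sqrt M/c$. The arms with $k(i)=0$ lie in $U_1$, so they number at most
$$\min\{m,48c\}+96\sqrt M\le103\sqrt{Mc}.$$
Each of these at most $295\sqrt{Mc}$ arms contributes at most $\sqrt{12dc}$, by the second inequality. The whole sum is therefore at most $3175\sqrt{12Md}\;c\le C_0\sqrt{Md}\;c$.

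**Oracle Complexity Bounds.** A level $k>d/\rho$ uses at most $1+d/k\le1+\rho$ queries and rounds. Such a level exists only if $m>d/\rho\ge\rho$.

At the other levels, step 2 of `Cover` takes $2N=O(\min\{\rho,m\log d\}\log(2m))$ rounds. There are at most $d^2$ calls to `Cover`. In each, step 3 takes more than one round with probability at most $d^{-3}$, and then at most $d$ more. This adds at most one round in expectation. All calls run in parallel, so the bound on rounds follows.

At a level $k\le d/\rho$, the number of queries is
$$O\Big(\frac{P_kn_k}{b_0}+P_kN\log d\Big)=O\Big(\frac{dP_k}{\sqrt M}+\frac{d\log^2d}{\rho^2}\Big).$$
Here we used $P_kn_k\le2d$, $b_0\ge2\sqrt M/P_k$, $P_k\le2d/\rho^3$ and $N=O(\rho\log d)$. There are $O(\log(2m))$ levels, and $\log(2m)/\sqrt m=O(1)$. By (2), the total is $O(d+d\log^3(d)/\rho)$. ∎

### A.3 Proof of Theorems 1 and 2

Let $\hat\Delta_\tau$ be the gap function of $\hat\mu_\tau$, and let $e_\tau=\hat\mu_\tau-\mu$. Define
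$$\zeta_\tau=\max_{a\in\mathcal A}\Big(|\langle a,e_\tau\rangle|-\tfrac12\Delta(a)\Big)\ge0 .$$
Comparing $a$ with $a^*$ gives $\hat\Delta_\tau(a)\ge\frac12\Delta(a)-2\zeta_\tau$. Comparing $a$ with an empirical maximizer $\hat a$ gives $\hat\Delta_\tau(a)\le\frac32\Delta(a)-\frac12\Delta(\hat a)+2\zeta_\tau$. Hence
$$\Delta(a)\le2\hat\Delta_\tau(a)+4\zeta_\tau,\qquad\hat\Delta_\tau(a)\le\tfrac32\Delta(a)+2\zeta_\tau.\tag{5}$$

**Lemma 3.** *For $\tau=0$ and for every completed epoch $\tau$, we have $\mathbb E\zeta_\tau\le\varepsilon_\tau$.*

*Proof.* We use induction on $\tau$. The base case is $\zeta_0\le m\le\varepsilon_0$.

For $\tau\ge1$, condition on the history up to the computation of $\pi_\tau$. Let $x$ be its marginals, and let $c(a)=1+\hat\Delta_{\tau-1}(a)/\varepsilon_{\tau-1}$.

Arm $i$ is observed $\nu_i\sim\mathrm{Bin}(T_\tau,x_i)$ times, and the actions of the epoch are independent of its rewards. For $0<t\le1$, Hoeffding's inequality gives
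$$\mathbb P(|e_{\tau,i}|\ge t)\le2\,\mathbb Ee^{-2\nu_it^2}\le2e^{-T_\tau x_i(1-e^{-2t^2})}\le2e^{-T_\tau x_it^2/2}.$$
The first bound also covers the case $\nu_i=0$. For $t>1$ the probability is zero.

Thus $G=\max_i\sqrt{T_\tau x_i}\,|e_{\tau,i}|$ satisfies $\mathbb P(G\ge t)\le2de^{-t^2/2}$. With $g=2\sqrt{\log(2d)}$,
$$\mathbb E(G-g)_+^2\le2de^{-g^2/2}\int_0^\infty2te^{-t^2/2}\,dt=\frac1d .$$

Put $\eta=\varepsilon_\tau/8$ and $W=(G-g)_+\,m\sqrt{12d/T_\tau}$. Then $\mathbb EW^2\le12m^2/T_\tau\le\eta^2$, because $m^2\le Md$.

Write $G\le g+(G-g)_+$. We apply the third inequality of (1) to the first term and the second inequality to the other:
$$|\langle a,e_\tau\rangle|\le\frac G{\sqrt{T_\tau}}\sum_{i\in a}x_i^{-1/2}\le\eta\,c(a)+W\sqrt{c(a)}\le2\eta\,c(a)+\frac{W^2}{4\eta}.$$
By (5), $c(a)\le1+(2\zeta_{\tau-1}+\frac32\Delta(a))/\varepsilon_{\tau-1}$. Since $\varepsilon_\tau\le\varepsilon_{\tau-1}$, the resulting coefficient of $\Delta(a)$ is at most $3/8$. Therefore
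$$\zeta_\tau\le2\eta\Big(1+\frac{2\zeta_{\tau-1}}{\varepsilon_{\tau-1}}\Big)+\frac{W^2}{4\eta}.$$
Taking expectations gives $\mathbb E\zeta_\tau\le6\eta+\eta/4\le\varepsilon_\tau$. ∎

By (1), (5) and Lemma 3, each time step of epoch $\tau$ has expected regret at most $24\varepsilon_{\tau-1}+4\varepsilon_{\tau-1}$. We have $u_\tau T\ge d/m\ge1$, so $T_\tau\le2u_\tau T$. Using $u_{\tau-1}=u_\tau^{3/2}$,
$$\mathcal R(T)\le28\sum_\tau T_\tau\varepsilon_{\tau-1}=O\big(\sqrt{MdT\log d}\big)\sum_\tau u_\tau^{1/4}.$$
At most two epochs have $u_\tau\ge1/2$, since two such epochs exhaust the horizon. Read backwards, the other epochs contribute at most $\sum_{j\ge0}2^{-(3/2)^j/4}=O(1)$ to the last sum. This proves both regret bounds.

**Oracle Complexity Bounds.** We have $u_\tau\ge1/2$ as soon as $(3/2)^\tau\ge\log_2(mT/d)$. So there are $O(\ell_T)$ epochs, each with one call to `Design`. Lemma 2 now gives both adaptivity bounds and the query bound of Theorem 2. When $M=m$ we have $\rho\ge d^{1/4}$, so each call makes $O(d)$ queries. This gives the query bound of Theorem 1. ∎

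### A.4 Proof of Theorem 3

Symbols introduced in this subsection are local to it. Put $k=\min\{m,d/R\}$ and $\Lambda=\log(dQ)$.

Kveton et al. (2015, Proposition 2) prove the following. If $d'/m\ge2$ is an integer, every algorithm has regret $\Omega(\min\{\sqrt{md'T},mT\})$ on some instance with $d'$ arms and actions of size $m$, even if it knows $\mathcal A$. Taking $d'=m\lfloor d/m\rfloor\ge d/2$ and using $T\ge d$ gives the bound $\Omega(\sqrt{mdT})$.

Let $C_1$ be a sufficiently large absolute constant. If $k<C_1R^2\Lambda$, then $k/(R\sqrt\Lambda)\le\sqrt{C_1m}$ and the theorem follows. We may therefore assume
$$k\ge C_1R^2\Lambda,\tag{6}$$
and it suffices to prove regret $\Omega\big(k\sqrt{dT}/(R\sqrt\Lambda)\big)$.

**Parameters.** Set
$$n=d-m,\quad L=\lceil10R\rceil,\quad Q'=\lceil10Q\rceil,\quad h=10^{-6}k,\quad p=\frac hn,\quad\delta=\frac1{8L},$$
$$r=\lceil16L\log(200Q'dL)\rceil,\qquad\kappa=\lceil h/10\rceil .$$
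For $j\in[L]$, let $p_j=p(1+\delta)^{L+1-j}$ and $r_j=(L+1-j)r$.

Then $p_j\le1.14p$. Also $r_1=O(R^2\Lambda)$, since (6) implies $R\le d$. Because $n\ge d/2\ge k$, condition (6) ensures
$$r_1+1\le h/10,\qquad Q'd\le e^{n/6400},\qquad n\ge2\cdot10^6 .$$
Finally, put $\epsilon=10^{-3}\sqrt{n/(4r_1T)}$, which is less than $1/2$.

**The random instance.** Let $Z=[d]\setminus[n]$, a set of $m$ padding arms. Draw $\sigma$ uniformly from $\{0,1\}^n$. Rewards are independent Bernoulli variables, with mean $1/2+\epsilon\sigma_i$ for $i\in[n]$ and mean $1/2$ on $Z$.

Draw independent uniform variables $\omega_{j,i}\in[0,1]$ for $j\in\{0,\dots,L\}$ and $i\in[n]$. For $j\in[L]$, define
$$U_j=\{i:\omega_{j,i}\le p_j\},\qquad V_j=\{i:\omega_{j,i}\le2p_j\}.$$
Also put
$$V=\bigcup_{j\in[L]}V_j,\qquad U_\circ=\{i:\sigma_i=1,\ \omega_{0,i}\le2p\}.$$
Layer $j$ is the family
$$\mathcal B_j=\big\{a:\ |a|=m,\ \ |a\setminus(Z\cup V_j)|\le r_j,\ \ |a\setminus(Z\cup U_j)|\le r_j+\kappa\big\}.$$
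The hidden action $a^\circ$ consists of $U_\circ$ and the first $m-|U_\circ|$ padding arms. If $|U_\circ|>m$, take $a^\circ=Z$ instead. The action set is
$$\mathcal A=\mathcal B_1\cup\dots\cup\mathcal B_L\cup\{a^\circ\}.$$
The oracle returns the lexicographically first maximizer in the earliest layer that contains one. It returns $a^\circ$ if no layer contains a maximizer.

Let $\mathcal E$ be the event that
$$|V|\le n/40,\qquad0.95h\le|U_\circ|\le m,\qquad|\{i\in U_j:\sigma_i=1\}|\le0.62h\quad\text{for all }j\in[L].$$
We have $\mathbb E|V|\le2.28hL\le6\cdot10^{-5}n$, so the first condition fails with probability less than $0.01$. The other counts are binomial, with means $h$ and at most $0.57h$, respectively. By Chernoff bounds and (6), their conditions fail with total probability at most $(L+2)e^{-\Omega(h)}\le0.01$. Hence $\mathbb P(\mathcal E)\ge0.98$.

On $\mathcal E$, an action in any layer has at most $0.62h+r_1+\kappa\le0.82h$ arms with $\sigma_i=1$, while $a^\circ$ has at least $0.95h$. All actions have size $m$, so on $\mathcal E$,
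$$\Delta(a)\ge0.13\,\epsilon h\qquad\text{for all }a\in\mathcal B_1\cup\dots\cup\mathcal B_L.\tag{7}$$

**Step 1: when a layer masks the later ones.** The constraints defining $\mathcal B_j$ are capacities on a chain of sets, and $Z\in\mathcal B_j$. So $\mathcal B_j$ is the family of bases of a laminar matroid, with rank function
$$\mathrm{rk}_j(S)=\min\big\{m,\ |S|,\ |S\cap Z|+|S\cap V_j|+r_j,\ |S\cap Z|+|S\cap U_j|+r_j+\kappa\big\}.$$

For a query $w$, sort the arms so that $w_{(1)}\ge\dots\ge w_{(d)}$, breaking ties by index. Call the initial segments $S_1\subset\dots\subset S_d$ of this order the *prefixes* of $w$. Every action satisfies
$$\langle a,w\rangle=m\,w_{(d)}+\sum_{t<d}(w_{(t)}-w_{(t+1)})\,|a\cap S_t|.\tag{8}$$
The greedy basis of $\mathcal B_j$ has $|a\cap S_t|=\mathrm{rk}_j(S_t)$ for all $t$ simultaneously.

Suppose that every prefix $S$ of $w$ satisfies
$$|S\cap U_{j'}|\le|S\cap U_j|+r,\qquad|S\cap V_{j'}|\le|S\cap V_j|+r\qquad(j<j'\le L),\tag{9}$$
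$$|S\cap U_\circ|\le|S\cap V_j|+r,\tag{10}$$
$$|S\cap U_\circ|\le|S\cap U_j|+r+\kappa.\tag{11}$$
Then $\mathrm{rk}_j(S)\ge\mathrm{rk}_{j'}(S)$ for $j'>j$, because $r_j\ge r_{j'}+r$. Likewise $\mathrm{rk}_j(S)\ge|a^\circ\cap S|$, because $r_j\ge r$.

By (8), the greedy basis of $\mathcal B_j$ is then at least as good as $a^\circ$ and as every action in a later layer. Hence $\mathbb O(w)=\mathbb O_j(w)$, where $\mathbb O_j$ is the oracle for $\mathcal B_1\cup\dots\cup\mathcal B_j$ with the same tie-breaking rule.

**Step 2: a simulated run.** Run the algorithm with the same internal randomness and the same reward vectors, but answer its $j$-th round using $\mathbb O_j$. Halt just before it would exceed $L$ rounds or $Q'$ queries. Also halt if its next move is undefined or would play an action not yet returned.

Call a set $S$ *balanced* if $\sum_{i\in S\cap[n]}(2\sigma_i-1)\le n/20$. Let $\mathcal F_1$ be the event that, for some $j$, a prefix of a query in simulated round $j$ violates (9) or (10), or is balanced and violates (11). We show that $\mathbb P(\mathcal F_1)\le0.01$.

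Let $X$ and $X'$ be independent sums of independent Bernoulli variables, with $\mathbb EX'\le\mathbb EX/(1+\delta)+D$ for some $D\ge0$. Then
$$\mathbb E(1+\delta)^{X'-X}\le\exp\Big(\delta\,\mathbb EX'-\frac\delta{1+\delta}\mathbb EX\Big)\le e^{\delta D}.$$
Since $\log(1+\delta)\ge\delta/2$, Markov's inequality gives
$$\mathbb P(X'>X+2D+r)\le e^{-\delta r/2}\le\frac1{200Q'dL}.\tag{12}$$

Condition on $\sigma$, the rewards, the internal randomness, and the sets $U_{j'},V_{j'}$ for $j'<j$. This fixes the queries of simulated round $j$. The variables $\omega_{j',i}$ with $j'\ge j$ or $j'=0$ remain independent and uniform.

For a fixed prefix, each inequality in (9) and (10) is covered by (12) with $D=0$. For a balanced prefix,
$$\mathbb E|S\cap U_\circ|=2p\sum_{i\in S\cap[n]}\sigma_i\le p\,|S\cap[n]|+\frac h{20},$$
so (11) is covered by (12) with $D=h/20$.

The run has at most $Q'$ queries, each with $d$ prefixes, and each prefix has at most $2L$ inequalities. Summing the conditional failure probabilities gives $\mathbb P(\mathcal F_1)\le0.01$.

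**Step 3: the feedback is too weak to produce an unbalanced prefix.** Let $\mathcal F_2$ be the event that some prefix $S$ of a simulated query satisfies
$$\sum_{i\in(S\cap[n])\setminus V}(2\sigma_i-1)>n/40 .$$
On $\mathcal E\setminus\mathcal F_2$ every prefix is balanced, because $|V|\le n/40$.

Let $\mathbb P$ denote the joint law of $\sigma$, the sets $U_j,V_j$, the internal randomness and the simulated history. Let $\mathbb P_0$ be the corresponding law when every arm outside $V$ has mean $1/2$.

Under $\mathbb P_0$, given the sets $U_j,V_j$, the queries are independent of $(\sigma_i)_{i\notin V}$. Hoeffding's inequality and a union bound give
$$\mathbb P_0(\mathcal F_2)\le Q'd\,e^{-n/3200}\le e^{-n/6400}.$$

Every action played in the simulated run lies in a layer, so it contains at most $r_1$ arms of $[n]\setminus V$. Each observation of such an arm contributes at most $4\epsilon^2$ to the relative entropy. By the chain rule,
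$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le4\epsilon^2r_1T=10^{-6}n .$$
The data-processing inequality gives $\mathbb P(\mathcal F_2)\log(1/\mathbb P_0(\mathcal F_2))\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)+\log2$. Hence
$$\mathbb P(\mathcal F_2)\le6400\Big(10^{-6}+\frac{\log2}n\Big)\le0.01 .$$

**Step 4: conclusion.** The event $\mathcal E\setminus(\mathcal F_1\cup\mathcal F_2)$ has probability at least $0.96$. On it, Step 1 shows that every simulated answer equals the true oracle's answer. So the real and simulated runs agree until the simulation halts.

By Markov's inequality, the real run uses at most $L$ rounds and $Q'$ queries with probability at least $0.8$. When this also holds, the simulation never halts early. Therefore, with probability at least $0.76$, the event $\mathcal E$ holds and all $T$ actions of the real run lie in the layers.

By (7), the regret averaged over the random instance is at least
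$$0.76\cdot0.13\,\epsilon hT=\Omega\Big(k\sqrt{\frac{dT}{r_1}}\Big)=\Omega\Big(\frac{k\sqrt{dT}}{R\sqrt\Lambda}\Big).$$
Some fixed instance has regret at least this average. ∎

### A.5 Proof of Corollary 1

Polynomial query complexity gives $\log(dQ)=O(\log(dT))$.

*Part 1.* By Theorem 3, regret $\tilde O(\sqrt{mdT})$ forces $\min\{m/R,\ d/R^2\}=\tilde O(\sqrt m)$, which is the stated bound on $R$. For $m\ge d^{2/3}$ we have $\sqrt d/m^{1/4}\le\sqrt m$, so Theorem 1 matches it. Taking $m=\lceil d^{2/3}\rceil$ gives $\tilde\Omega(d^{1/3})$, and Theorem 1 gives $\tilde O(d^{1/3})$ for every $m$.

*Part 2.* Since $\min\{m,d/R\}=d/R$, Theorem 3 gives the lower bound. For the upper bound, put
$$\rho_0=\frac R{C\ell_T\log(2m)}\ge1,\qquad M=\max\Big\{m,\frac{d^2}{\rho_0^4}\Big\}\le d^2 .$$
Then $\sqrt d/M^{1/4}\le\rho_0$. For $C$ large enough, Theorem 2 gives at most $R$ expected rounds and regret $O\big((\sqrt m+d/\rho_0^2)\sqrt{dT\log d}\big)$.

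*Part 3.* Apply Theorem 3 and use $\min\{m,d/R\}\ge m/R$. ∎
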